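# A Short Convergence Proof for Robust Decision Making over a Risk-Averse Utility Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Mehrotra (2012) maximize the worst-case expected utility over a set of normalized increasing concave utilities. The set is described by bounds on utility, bounds on marginal utility, and finitely many integral conditions. Their convergence theorem says that the optimal values and optimal solutions of a discretized problem approach those of the original problem. We give a short proof under their assumptions: a compact decision set, a bounded concave outcome, semicontinuous marginal bounds, bounded piecewise continuous integrands, and a bound that excludes a jump of the utility at zero. The proof passes to the limit in the marginal utilities, so that Fatou's lemma handles the integral conditions. It needs convergence of the objective at only one decision. An example shows that the condition at zero cannot be dropped.

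**Key Words:** Utility Function, Marginal Utility, Preference Robust Optimization, Discretization, Helly's Selection Theorem

## 1 Introduction

A decision maker's answers to finitely many questions rarely determine a utility function. One response is to keep every utility that agrees with the answers and to judge a decision by the least favorable one. This leads to the problem

$$\max_{x\in\mathcal X}\pi(x), \tag{1.1}$$

with objective

$$\pi(x):=\inf_{u\in\mathcal U}\Pi(x,u),\qquad \Pi(x,u):=\mathbb E[u(\xi(x))]. \tag{1.2}$$

The decision $x$ ranges over $\mathcal X\subseteq\mathbb R^n$, the random outcome $\xi(x)$ takes values in $\Theta:=[0,\theta]$, and the utility set $\mathcal U$ is defined in Section 1.1.

Hu and Mehrotra (2012) approximate (1.1) by replacing the functions that describe $\mathcal U$ with step functions and piecewise linear functions. Their main result, Theorem 4.11, states that this approximation converges. Its proof rests on ten lemmas. Four quote the Prohorov, Pólya, portmanteau and Helly–Bray theorems. The others establish, among other things, uniform convergence of the constraint functionals and convergence of the utility sets in a weak Hausdorff sense. The conclusion is then drawn from uniform convergence of the objectives. The model also appears in Hu and Mehrotra (2015). Our theorem numbers and comparisons refer to the 2012 manuscript.

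Related work treats other utility sets and other approximations. Armbruster and Delage (2015) obtain linear programs for sets built from pairwise comparisons. Wang et al. (2021) prove convergence of a discretization for a chance-constrained model with a different set of concave utilities. Guo et al. (2024) approximate the utilities themselves by piecewise linear functions and derive error bounds. Wu et al. (2023) do so for multi-attribute utilities by means of a Hoffman-type lemma. In a study of elicitation, Chen et al. (2026) obtain compactness of their utility sets from a common Lipschitz constant. The theorem considered here assumes neither such a constant nor strict feasibility of the constraints.

### 1.1 The Utility Set and the Assumptions

We use "increasing" and "decreasing" in the weak sense. Let $\mathfrak U_2$ be the set of continuous increasing concave functions $u$ on $\Theta$ with $u(0)=0$ and $u(\theta)=1$. For a concave function, a prime denotes the right derivative on $[0,\theta)$ and the left derivative at $\theta$. The value at $0$ may be infinite. For $u\in\mathfrak U_2$, the function $u'$ is right-continuous on $[0,\theta)$ and left-continuous at $\theta$, and $du=u'(t)\,dt$ is a probability measure (see Rockafellar (1970), Section 24).

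The utility set is

$$\mathcal U:=\left\{u\in\mathfrak U_2\;\middle|\;\underline a\le u'\le\overline a,\quad \underline b\le u\le\overline b,\quad \int_\Theta\varphi^i\,du\le c_i,\ \ i=1,\dots,m\right\}. \tag{1.3}$$

The bounds are imposed at every point of $\Theta$. The functions $\underline a,\overline a:\Theta\to[0,\infty]$ are decreasing. The real functions $\underline b,\overline b$ are increasing and concave, with

$$\underline b(0)\le0\le\overline b(0),\qquad \underline b(\theta)\le1\le\overline b(\theta). \tag{1.4}$$

An increasing concave function on $\Theta$ is automatically continuous on $(0,\theta]$. We take $\overline b$ to be continuous at $0$ as well. Hu and Mehrotra do not list this as a hypothesis, but they invoke it in the proof of their Lemma 4.7, and Section 4 shows that the theorem is false without it.

Their three assumptions are as follows.

**(A1).** Almost surely, $\xi(\cdot)$ is concave and $\Theta$-valued on a neighborhood of $\mathcal X$.

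**(A2).** The function $\underline a$ is lower semicontinuous and $\overline a$ is upper semicontinuous. Moreover, $\overline a(0)<\infty$ or $\overline b(0)=0$.

**(A3).** Each $\varphi^i$ is bounded, is right-continuous with left limits, and has finitely many discontinuities.

### 1.2 Contributions and Organization

We prove Theorem 4.11 of Hu and Mehrotra (2012) in the setting just described, for every nonempty compact $\mathcal X$. None of their lemmas is assumed. Their linear programming reformulation of the discrete case is a separate result, which we neither use nor reprove.

Several ideas come from their proof: the discretized sets contain $\mathcal U$, one should show that limits of their members lie in $\mathcal U$, (A2) prevents a jump at zero, and concavity makes the objectives continuous. Two changes remove most of the remaining work.

First, we pass to the limit in the *densities* $u'$ instead of the measures $du$. When concave functions converge pointwise, their derivatives converge almost everywhere. This classical fact (cf. Theorem 24.5 in Rockafellar (1970)) has a two-line proof, included below. The marginal bounds then pass directly to the limit, and each integral condition follows from Fatou's lemma. There is no need to estimate the constraint functionals uniformly or to split the integrals at the discontinuities of $\varphi^i$.

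Second, the approximate objectives lie below the true one. It therefore suffices to prove their convergence at a single optimal decision, a device familiar from the theory of epi-convergence (see Chapter 7 in Rockafellar and Wets (1998)). This removes both the Hausdorff convergence of the utility sets and the uniform convergence of the objectives from the argument.

Section 2 describes the discretization, and Section 3 proves the theorem. Section 4 gives an example concerning the condition at zero.

## 2 Construction of the Approximating Utility Set

Let $0=t_0<\dots<t_L=\theta$ be a partition whose mesh $\delta_L$ tends to $0$ as $L\to\infty$. For $j=0,\dots,L-1$, define

$$
\begin{aligned}
\underline a_L(t)&:=\underline a(t_{j+1}^-), && t\in[t_j,t_{j+1}),\\
\overline a_L(t)&:=\overline a(t_j^+), && t\in(t_j,t_{j+1}],\\
\varphi^i_L(t)&:=\inf_{s\in[t_j,t_{j+1})}\varphi^i(s), && t\in[t_j,t_{j+1}),
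\end{aligned}
$$

and set $\underline a_L(\theta):=\underline a(\theta)$, $\overline a_L(0):=\overline a(0)$ and $\varphi^i_L(\theta):=\varphi^i(\theta)$. Let $\underline b_L$ be the piecewise linear interpolant of $\underline b$ at $t_0,\dots,t_L$, and let

$$\overline b_L(t):=\min_{1\le j\le L}\left\{\overline b(t_j)+\overline b'(t_j)(t-t_j)\right\}.$$

These are the functions (4.1)–(4.5) of Hu and Mehrotra (2012), who describe $\overline b_L$ through the intersection points of consecutive tangents.

Let $\mathcal U(L)$ be the set (1.3) with these functions in place of the original ones. The approximation problem is

$$\max_{x\in\mathcal X}\pi_L(x),\qquad \pi_L(x):=\inf_{u\in\mathcal U(L)}\Pi(x,u). \tag{2.1}$$

**Proposition 2.1** *Suppose that (A3) holds.*

*(i) $\mathcal U\subseteq\mathcal U(L)$ for every $L$.*

*(ii) Let $h$ be any of $\underline a,\overline a,\underline b,\overline b,\varphi^i$. Then $h_L(t)\to h(t)$ at each continuity point $t\in(0,\theta)$ of $h$. In particular, $h_L\to h$ almost everywhere.*

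For $\underline a$ and $\overline a$, continuity and convergence are understood in $[0,\infty]$.

**Proof:** (i) Monotonicity gives $\underline a_L\le\underline a$ and $\overline a\le\overline a_L$. Concavity gives $\underline b_L\le\underline b$ and $\overline b\le\overline b_L$. Finally, $\varphi^i_L\le\varphi^i$ and $du\ge0$. Thus every condition in (1.3) has been relaxed.

(ii) The value $h_L(t)$ lies between the infimum and the supremum of $h$ on $\Theta\cap[t-\delta_L,t+\delta_L]$. For $h=\overline b$, this holds because $\overline b(t)\le\overline b_L(t)\le\overline b(t_{j+1})$ on $[t_j,t_{j+1}]$. For the other functions it is immediate from the definitions. Convergence at continuity points follows. Each $h$ is monotone or satisfies (A3), so it has at most countably many discontinuities. □

## 3 Convergence of the Approximation Problem

We use one classical compactness result.

**Lemma 3.1 (Helly's selection theorem)** *(see Chapter VIII in Natanson (1955)) Every sequence of increasing functions from a compact interval to $[0,1]$ has a subsequence that converges at every point of the interval.*

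**Lemma 3.2** *Suppose that (A2) and (A3) hold, and let $u_L\in\mathcal U(L)$ for infinitely many $L$. Then there is $u\in\mathcal U$ such that, along a subsequence, $u_L\to u$ everywhere on $\Theta$ and $u_L'\to u'$ almost everywhere.*

**Proof:** By Lemma 3.1, pass to a subsequence with $u_L\to u$ pointwise. The limit is increasing and concave, with $u(0)=0$ and $u(\theta)=1$. For $t\in(0,\theta)$ and small $s>0$, concavity gives

$$\frac{u_L(t+s)-u_L(t)}{s}\le u_L'(t)\le\frac{u_L(t)-u_L(t-s)}{s}.$$

Letting $L\to\infty$ and then $s\downarrow0$ shows that $u_L'(t)\to u'(t)$ wherever $u$ is differentiable, hence almost everywhere. It remains to check that $u\in\mathcal U$.

*Bounds on utility.* By Proposition 2.1(ii), the inequalities $\underline b_L\le u_L\le\overline b_L$ give $\underline b\le u\le\overline b$ on $(0,\theta)$. At the endpoints these bounds are (1.4).

*Continuity at zero.* If $\overline b(0)=0$, then $u(t)\le\overline b(t)\to0$ as $t\downarrow0$. If $\overline a(0)<\infty$, then $u_L(t)\le t\,u_L'(0)\le t\,\overline a(0)$, and so $u(t)\le t\,\overline a(0)$. In either case $u\in\mathfrak U_2$.

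*Bounds on marginal utility.* By Proposition 2.1(ii), $\underline a\le u'\le\overline a$ on a set of full measure. Given $t\in\Theta$, choose points $s_k\to t$ in that set, from the right if $t<\theta$ and from the left if $t=\theta$. Then $u'(s_k)\to u'(t)$, and the semicontinuity in (A2) gives

$$\underline a(t)\le\liminf_k\underline a(s_k)\le u'(t)\le\limsup_k\overline a(s_k)\le\overline a(t).$$

*Integral conditions.* Let $K:=\sup|\varphi^i|$. The functions $(\varphi^i_L+K)u_L'$ are nonnegative and converge almost everywhere to $(\varphi^i+K)u'$. Since $u'$ and $u_L'$ are probability densities, Fatou's lemma gives

$$\int_\Theta\varphi^i\,du+K=\int_\Theta(\varphi^i+K)u'\,dt\le\liminf_L\int_\Theta(\varphi^i_L+K)u_L'\,dt\le c_i+K.$$

Hence $u\in\mathcal U$. □

**Theorem 3.3 (Theorem 4.11 in Hu and Mehrotra (2012))** *In the setting of Section 1.1, let $\mathcal X$ be nonempty and compact, and let (A1)–(A3) hold. Write $y^*$ and $\mathcal Z^*$ for the optimal value and the solution set of (1.1), and $y_L$ and $\mathcal Z_L$ for those of (2.1). Then, as $L\to\infty$,*

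$$y_L\to y^*\qquad\text{and}\qquad \mathbb D(\mathcal Z_L,\mathcal Z^*):=\max_{x\in\mathcal Z_L}\min_{z\in\mathcal Z^*}\|x-z\|\to0.$$

**Proof:** If $\mathcal U$ is empty, Lemma 3.2 shows that $\mathcal U(L)$ is empty for all large $L$, and the two problems then coincide. So let $\mathcal U$ be nonempty.

By (A1), for each $u\in\mathfrak U_2$ the function $\Pi(\cdot,u)$ is concave with values in $[0,1]$ on a fixed neighborhood of $\mathcal X$. The infima $\pi$ and $\pi_L$ inherit these properties, and are therefore continuous on $\mathcal X$. Thus $\mathcal Z^*$ and $\mathcal Z_L$ are nonempty and compact.

Fix $x^*\in\mathcal Z^*$, and let $x_L$ be a point of $\mathcal Z_L$ farthest from $\mathcal Z^*$. Proposition 2.1(i) gives $\pi_L\le\pi$, so

$$\pi_L(x^*)\le y_L=\pi_L(x_L)\le\pi(x_L)\le y^*. \tag{3.1}$$

Suppose that $\pi_L(x^*)$ does not tend to $y^*$. Then, for some $\epsilon>0$ and infinitely many $L$, there is $u_L\in\mathcal U(L)$ with $\Pi(x^*,u_L)\le y^*-\epsilon$. Lemma 3.2 and the bounded convergence theorem yield $u\in\mathcal U$ with $\Pi(x^*,u)\le y^*-\epsilon$. This contradicts $\pi(x^*)=y^*$.

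Hence every term in (3.1) tends to $y^*$. In particular $y_L\to y^*$, and by continuity of $\pi$ every cluster point of $\{x_L\}$ lies in $\mathcal Z^*$. Since $\mathcal X$ is compact, $\mathbb D(\mathcal Z_L,\mathcal Z^*)=\min_{z\in\mathcal Z^*}\|x_L-z\|\to0$. □

**Remark 3.4** *Hu and Mehrotra take the partitions to be nested, which the proof does not require. Assumption (A3) was used only to ensure that each $\varphi^i$ is bounded and continuous almost everywhere. The theorem therefore holds for all Riemann integrable $\varphi^i$.*

The convergence of the utility sets and the uniform convergence of the objectives were not needed above. Both follow from Lemma 3.2, the former in the supremum norm.

**Corollary 3.5** *Suppose that (A2) and (A3) hold and that $\mathcal U$ is nonempty. Then*

$$\epsilon_L:=\sup_{v\in\mathcal U(L)}\inf_{u\in\mathcal U}\|v-u\|_\infty\to0,$$

*and $0\le\pi(x)-\pi_L(x)\le\epsilon_L$ for all $x\in\mathcal X$.*

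**Proof:** If $\epsilon_L\not\to0$, then for infinitely many $L$ we can choose $u_L\in\mathcal U(L)$ at distance at least some fixed $\epsilon>0$ from $\mathcal U$. Take the subsequence and the limit $u\in\mathcal U$ from Lemma 3.2. As in Scheffé (1947), dominated convergence gives

$$\|u_L-u\|_\infty\le\int_\Theta|u_L'-u'|\,dt=2\int_\Theta(u'-u_L')^+\,dt\to0,$$

a contradiction. The bounds on $\pi-\pi_L$ follow from $\mathcal U\subseteq\mathcal U(L)$ and $|\Pi(x,u)-\Pi(x,v)|\le\|u-v\|_\infty$. □

## 4 Case Study: The Condition at Zero

The proof uses continuity at zero to ensure that the limit $u'$ has total mass one. The following example shows that the theorem can fail when mass is allowed to concentrate at zero.

**Example 4.1** *A nonempty utility set for which the optimal values do not converge to $y^*$.*

Let $\theta=4$, let $\mathcal X$ be a single point, and let $\xi\equiv2$. Take $\underline a\equiv1/10$, $\overline a\equiv\infty$, $\underline b\equiv0$, $\overline b\equiv1$, and

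$$\varphi^1(t)=t(t-1)(t-2)\,\mathbf 1\{t\le2\},\quad c_1=0,\qquad \varphi^2(t)=-\mathbf 1\{t<1\},\quad c_2=-\tfrac25.$$

All assumptions hold except the requirement that $\overline a(0)<\infty$ or $\overline b(0)=0$.

For $u\in\mathfrak U_2$, the symmetry $\varphi^1(2-t)=-\varphi^1(t)$ on $[0,2]$ gives

$$\int_\Theta\varphi^1\,du=\int_0^1\varphi^1(t)\,[u'(t)-u'(2-t)]\,dt.$$

Since $\varphi^1>0$ on $(0,1)$ and $u'$ is decreasing, the first condition holds exactly when $u$ is linear on $[0,2]$. The second condition says that $u(1)\ge2/5$. Hence $u(2)\ge4/5$ for all $u\in\mathcal U$. The utility with slope $2/5$ on $[0,2]$ and slope $1/10$ on $[2,4]$ belongs to $\mathcal U$, so $y^*=4/5$.

Now let $L$ be so large that $t_1\le1$, and put

$$v_L(t):=\tfrac15\,t+\tfrac15\min\{t/t_1,\,1\}.$$

This function lies in $\mathfrak U_2$ and satisfies the discretized bounds on utility and marginal utility. Because $\varphi^i_L\le\varphi^i$,

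$$\int_\Theta\varphi^1_L\,dv_L=\tfrac15\int_\Theta\varphi^1_L\,dt+\tfrac15\,\varphi^1_L(0)\le0,\qquad \int_\Theta\varphi^2_L\,dv_L\le-v_L(1)=-\tfrac25.$$

Thus $v_L\in\mathcal U(L)$, and $y_L\le v_L(2)=3/5<y^*$ for all large $L$.

Replacing $\overline b$ by the increasing concave function $\mathbf 1\{t>0\}$ changes neither $\mathcal U$ nor $\mathcal U(L)$. So the condition $\overline b(0)=0$ is insufficient without continuity of $\overline b$ at zero. □

## 5 Conclusions

Under the assumptions of Hu and Mehrotra (2012), their convergence theorem follows from two facts. The discretized utility sets contain the true set, and every sequence drawn from them as $L\to\infty$ has a pointwise cluster point in the true set. The second fact comes from Helly's theorem, the convergence of derivatives of concave functions, and Fatou's lemma. The inequalities (3.1) then give convergence of both optimal values and optimal solutions. Like the original argument, this one gives no rate of convergence.
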